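\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\I}{\mathcal{I}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title[LAN property for jump-diffusions with unknown jump support]{LAN property and its sharp sampling threshold for ergodic jump-diffusions with unknown jump support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a multidimensional ergodic diffusion with jumps of finite activity, observed $n$ times with step $\Delta_n\to0$. Unknown parameters enter the drift, the diffusion coefficient, the jump intensity and the jump coefficient. The last parameter moves a singularity of the jump measure of order $\alpha\in[0,2)$: atoms or a charged submanifold if $\alpha=0$, the edge of the support if $\alpha>0$. We show that the local asymptotic normality property holds if and only if $n\Delta_n^{1+\alpha/2}\to\infty$. The rate for the jump coefficient is then $(n\Delta_n^{\alpha/2})^{1/2}$, and the Fisher information is explicit. At and below this threshold, the likelihood ratio over a growing horizon converges to the product of a Gaussian and a Poisson likelihood ratio. The proofs combine Malliavin calculus conditional on the jumps, an integration by parts in the jump mark, and Hellinger estimates.
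\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a $d$-dimensional Brownian motion, and let $N$ be an independent Poisson random measure on $\R_+\times\R^d$ with intensity $dt\,\nu_\theta(dz)$, where $\nu_\theta$ is finite. We study the $\R^d$-valued process
\begin{equation}\label{model}
X_t=x_0+\int_0^t b(\theta,X_s)\,ds+\int_0^t\sigma(\gamma,X_s)\,dB_s+\int_0^t\!\int c(\kappa,X_{s-},z)\,N(ds,dz).
\end{equation}
The parameter $\vt=(\theta,\gamma,\kappa)$ is finite dimensional, and $X$ is ergodic at the true value $\vt_0$. The data are $X_{t_0},\dots,X_{t_n}$, where $t_k=k\Delta_n$ and $\Delta_n\to0$. Let $p^\vt(x,y)$ be the transition density over one step. The likelihood ratio is
$$
Z_n(\vt)=\prod_{k=0}^{n-1}\frac{p^\vt}{p^{\vt_0}}(X_{t_k},X_{t_{k+1}}).
$$
Expectations and limits of functions of the data are always taken under $\vt_0$.

The model has the local asymptotic normality (LAN) property at $\vt_0$, with invertible norming matrices $\varphi_n\to0$ and information matrix $\Gamma$, if there are statistics $\mathcal N_n$ converging in law to $\mathcal N(0,\Gamma)$ such that
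\begin{equation}\label{LAN}
\log Z_n(\vt_0+\varphi_nh_n)=h^*\mathcal N_n-\tfrac12h^*\Gamma h+o_\P(1)\qquad\text{whenever }h_n\to h .
\end{equation}
Here $*$ denotes transposition. When $\Gamma$ is invertible, the convolution and minimax theorems make $\Gamma^{-1}$ the efficiency bound for estimators normalized by $\varphi_n^{-1}$; see \cite{LY}.

Gobet \cite{G02} proved the LAN property for ergodic diffusions without jumps, and Kohatsu-Higa, Nualart and Tran \cite{KNT} treated a drift parameter in the presence of jumps. Our starting point is the theorem of Tran \cite{T}. It concerns the Ornstein--Uhlenbeck process driven by a Brownian motion and a compensated Poisson process with jumps of size one. Under an additional condition on $n\Delta_n^2$, it gives LAN for the drift, the volatility and the intensity, with rates $(\sqrt{n\Delta_n},\sqrt n,\sqrt{n\Delta_n})$. General equations with a parameter in the jump component are left open there. Ogihara and Uehara \cite{OU} obtained the same rates for nonlinear multidimensional equations. Their jumps are additive and have a density whose zero set does not depend on the parameter, and their condition on the step implies $n\Delta_n^2\to0$ (see (C4) in the preprint version). The general LAN conjecture of Jakobsen and S\o rensen \cite[Assumption 4.1 and Section 4.1]{JS} also requires the set of possible jump sizes to be known.

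This requirement excludes a Poisson process with unknown jump size, uniform jumps with unknown range, and exponential or gamma jumps above an unknown level. In such models the continuously observed path has infinite information. The information in the discrete sample is then determined by the way the diffusion blurs each jump. Two results of this kind are known to us. A\"it-Sahalia and Jacod \cite{AJ} computed the Fisher information for the scale of the jump part of a L\'evy process, including a Poisson part. Cl\'ement, Delattre and Gloter \cite{CDG} proved local asymptotic mixed normality for finitely many jump marks of a scalar equation on a fixed time interval, when the jump times are also observed.

The aim of this paper is to find the limit of the likelihood ratio of \eqref{model} when $\kappa$ moves a singularity of the jump measure. The singularity lies on a submanifold $M$, and has order $\alpha\in[0,2)$ if the $t$-neighbourhood of $M$ has mass of order $t^\alpha$. We prove the following.
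\begin{itemize}
\item If $n\Delta_n^{1+\alpha/2}\to\infty$, then LAN holds jointly for $(\theta,\gamma,\kappa)$, with rates $\sqrt{n\Delta_n}$, $\sqrt n$ and $(n\Delta_n^{\alpha/2})^{1/2}$. The step may tend to zero arbitrarily slowly.
\item Otherwise LAN fails for every choice of rates. Thus, for $\alpha>0$, LAN is lost if one samples too fast.
\item If $n\Delta_n\to\infty$ and $n\Delta_n^{1+\alpha/2}$ has a finite limit, then the rate for $\kappa$ is $(n\Delta_n)^{1/\alpha}$, and the limit is the product of a Gaussian and a Poisson likelihood ratio.
\end{itemize}
The theorem of \cite{T}, without its additional sampling condition, is contained in the case $\alpha=0$.

The Poisson regime corresponds to the theory of densities with singularities of Ibragimov and Has'minskii \cite[Chapters V and VI]{IH}. Amiri and Dachian \cite{AD} found a similar transition, away from the critical case, for a Poisson intensity with a change-point smoothed over a short interval. In our model the smoothing is produced by the process. It depends on the state and is in general not Gaussian. For expansions of singular measures smoothed by a small Gaussian noise, see Brosse and Dalalyan \cite{BD}.

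We condition on the jump structure as in \cite{KNT,T}. We represent derivatives of the conditional densities by Malliavin weights as in \cite{G02,CDG}, and treat $\sqrt{\Delta_n}$ as a smooth parameter as in Watanabe \cite{W}. Following \cite{OU}, we use the quadratic mean criterion of Jeganathan \cite{J}. The main work concerns the score for $\kappa$. Near $M$ we prove a local limit theorem for the one-jump density. Away from $M$ we turn the derivative in $\kappa$ into a derivative in the mark and integrate by parts. Convexity of the Fisher information combines the two estimates, so no lower bound on $p^\vt$ is needed.

Section 2 states the results and Section 3 collects the tools. Sections 4 and 5 prove the two theorems, and Section 6 concludes. Three technical lemmas are proved in Section 7.

\section{Main results}

We write $\br x=1+|x|$ and $\Sigma=\sigma\sigma^*$. The symbol $\partial$ denotes a Jacobian matrix, $\nabla$ a gradient, and $\phi_V$ the centered Gaussian density with covariance $V$. The parameter ranges over a product of closed balls centered at $\theta_0,\gamma_0,\kappa_0$, and all bounds are uniform on this set.

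Let $M\subset\R^d$ be a compact smooth submanifold without boundary, not necessarily connected, of dimension $m<d$. Let $\varsigma$ be its surface measure and $|z|_M$ the distance from $z$ to $M$. If $m=0$, then $M$ is finite and $\varsigma$ is the counting measure. We assume the following throughout.

\begin{itemize}
\item[(A1)] The functions $b,\sigma,c$ are $C^\infty$. They and all their derivatives have polynomial growth in $(x,z)$. The derivatives $\partial_xb$ and $\partial_x\sigma$ are bounded, and $\sigma^{-1}$ exists and has polynomial growth.
\item[(A2)] Each $c(\kappa,x,\cdot)$ is a diffeomorphism of $\R^d$, and $(\partial_zc)^{-1}$ has polynomial growth. The matrix $I+\partial_xc$ is invertible, and $|\partial_xc|+|(I+\partial_xc)^{-1}|\le C\br z^C$.
\item[(A3)] We have $\nu_\theta(dz)=\lambda(\theta,z)\nu(dz)$, where $\lambda>0$ is $C^1$ in $\theta$. With $\ell=\nabla_\theta\log\lambda$,
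$$\int\sup_\theta\{\lambda(1+|\ell|^2)\}\br z^l\,\nu(dz)<\infty\qquad\text{for all }l.$$
\item[(A4)] One of the following holds.
\begin{itemize}
\item[(a)] $\alpha=0$, and $\nu=\varsigma$ or $\nu=\varsigma+dz$.
\item[(b)] $0<\alpha<2$, $m=d-1$, $M$ is the boundary of an open set $\mathcal D$ lying on one side of it, and $\nu(dz)=(|z|_M\wedge1)^{\alpha-1}\one_{\mathcal D}(z)\,dz$.
\end{itemize}
The restriction of $\lambda$ to $z\in M$ is continuous in $(\theta,z)$. If $\nu\ne\varsigma$, then off $M$, and also on $M$ in case (b), $\lambda$ agrees with a positive continuous function of $(\theta,z)$ which is locally Lipschitz in $z\in\R^d$, and
$$\sup_\theta\int_{\R^d\setminus M}|\nabla_z\log\lambda|^2\br z^l\,d\nu_\theta<\infty\qquad\text{for all }l.$$
\item[(A5)] Under $\vt_0$, the law of $X_t$ converges in total variation to a probability $\pi$ from every starting point, and $\sup_t\E|X_t|^l<\infty$ for all $l$. Moreover, $\pi$-almost every $x$ is \emph{good}, which means that $c(\kappa_0,x,\cdot)$ does not vanish on $M$.
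\end{itemize}
Criteria for the ergodicity and the moment bounds are given in \cite{M}.

We now define the information. For $a\in M$, let $T_a$ be the tangent space and $\mathrm{pr}_a$ the orthogonal projection onto $T_a^\perp$. In case (b) we identify $T_a^\perp$ with $\R$ through the unit normal pointing into $\mathcal D$, and we write $r_+^{\alpha-1}=r^{\alpha-1}\one_{\{r>0\}}$. At $\vt_0$, with $c$ and its derivatives evaluated at $(x,a)$, set
\begin{equation}\label{V}
\begin{gathered}
G=\partial_zc,\qquad v=\mathrm{pr}_a\,G^{-1}\partial_\kappa c,\\
V_u=u\,(I+\partial_xc)\Sigma(x)(I+\partial_xc)^*+(1-u)\,\Sigma(x+c),\qquad 0\le u\le1 .
\end{gathered}
\end{equation}
Thus $v=v_{x,a}$ is the normal velocity of the singularity as $\kappa$ varies. Let $Y$ be a random vector in $T_a^\perp$ whose law is the image of the mixture $\int_0^1\mathcal N(0,V_u)\,du$ under $\mathrm{pr}_aG^{-1}$. Define the smooth positive function $g=g_{x,a}$ on $T_a^\perp$ by
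$$
g=\text{the density of }Y\quad\text{in case (a)},\qquad g(r)=\E\big[(r-Y)_+^{\alpha-1}\big]\quad\text{in case (b)}.
$$
Still at $\vt_0$, put
\begin{align*}
\Gamma_1(x)&=(\partial_\theta b)^*\Sigma^{-1}\partial_\theta b\,(x)+\int\ell\ell^*\,d\nu_{\theta_0},\qquad
\Gamma_2(x)_{ij}=\tfrac12\operatorname{tr}\big(\Sigma^{-1}\partial_{\gamma_i}\Sigma\,\Sigma^{-1}\partial_{\gamma_j}\Sigma\big)(x),\\
\Gamma_3(x)&=\int_M\lambda(\theta_0,a)\;v^*\bigg(\int_{T_a^\perp}\frac{\nabla g\,\nabla g^*}{g}\,dr\bigg)v\;\varsigma(da).
\end{align*}
The proof shows that $\Gamma_3(x)$ is finite and has polynomial growth. Let $\Gamma_i=\int\Gamma_i(x)\,\pi(dx)$, $\Gamma'=\diag(\Gamma_1,\Gamma_2)$ and $\Gamma=\diag(\Gamma',\Gamma_3)$, and define $\Gamma'(x)$ and $\Gamma(x)$ in the same way. We split a local parameter as $h=(h',h'')$, where $h'$ corresponds to $(\theta,\gamma)$ and $h''$ to $\kappa$.

\begin{theorem}\label{th1}
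If $\Delta_n\to0$ and $n\Delta_n^{1+\alpha/2}\to\infty$, then the LAN property holds at $\vt_0$ with information matrix $\Gamma$ and block diagonal norming
$$
\varphi_n=\diag\big((n\Delta_n)^{-1/2},\;n^{-1/2},\;(n\Delta_n^{\alpha/2})^{-1/2}\big).
$$
\end{theorem}

The number of jumps whose mark lies within $\sqrt{\Delta_n}$ of $M$ is of order $n\Delta_n^{1+\alpha/2}$. The next theorem describes what happens when this number stays bounded. In case (b), for $\varrho\ge0$, let $g^\varrho(r)=\E[(r-\varrho Y)_+^{\alpha-1}]$. Let $\mathrm Q_{h''}$ be the law of the Poisson point process on $\R^d\times M\times\R$ with intensity
$$
\lambda(\theta_0,a)\,g^\varrho_{x,a}(r-v_{x,a}h'')\;\pi(dx)\,\varsigma(da)\,dr .
$$

\begin{theorem}\label{th2}
Let $\Delta_n\to0$.

\textup{(i)} Suppose that $\alpha>0$, $n\Delta_n\to\infty$ and $n\Delta_n^{1+\alpha/2}\to\varrho^\alpha\in[0,\infty)$. Let
$$\widetilde\varphi_n=\diag\big((n\Delta_n)^{-1/2},\;n^{-1/2},\;(n\Delta_n)^{-1/\alpha}\big).$$
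Then, jointly for any finite number of sequences $h_n\to h$,
$$
Z_n(\vt_0+\widetilde\varphi_nh_n)\ \overset{\mathcal L}{\longrightarrow}\ Z(h)=\exp\big(h'^*\mathcal N-\tfrac12h'^*\Gamma'h'\big)\,\frac{d\mathrm Q_{h''}}{d\mathrm Q_0}(\Xi).
$$
Here $\mathcal N\sim\mathcal N(0,\Gamma')$ and $\Xi\sim\mathrm Q_0$ are independent, and the derivative is that of the absolutely continuous part.

\textup{(ii)} Suppose that $\Gamma_3\ne0$ and that $n\Delta_n^{1+\alpha/2}$ does not tend to infinity. Then the LAN property fails at $\vt_0$ for every choice of norming matrices and every positive definite information matrix.
\end{theorem}

The condition $\Gamma_3\neq0$ says that $v$ does not vanish $\pi\otimes\varsigma$-almost everywhere, that is, that $\kappa$ does move the singularity.

\begin{corollary}\label{cor}
Let $X_t=x_0-\theta\int_0^tX_s\,ds+\sigma B_t+\kappa(N_t-\lambda t)$, where $N$ is a Poisson process with intensity $\lambda$, and $\theta,\sigma,\lambda>0$, $\kappa\ne0$. If $\Delta_n\to0$ and $n\Delta_n\to\infty$, then LAN holds for $(\theta,\sigma,\lambda,\kappa)$ with rates $(\sqrt{n\Delta_n},\sqrt n,\sqrt{n\Delta_n},\sqrt n)$ and information
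$$
\diag\Big(\frac{\sigma_0^2+\kappa_0^2\lambda_0}{2\theta_0\sigma_0^2},\ \frac2{\sigma_0^2},\ \frac{\kappa_0^2}{\sigma_0^2}+\frac1{\lambda_0},\ \frac{\lambda_0}{\sigma_0^2}\Big).
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{th1} with $b=-\theta_1x-\theta_2$, $\gamma=\sigma$, $c=\kappa+z$, $M=\{0\}$ and $\nu_\theta=\theta_3\varsigma$. The variable $X_t$ is the sum of a Gaussian variable whose variance has a positive limit and an independent variable which converges in law, both with bounded moments. This gives (A5). The law $\pi$ has mean $0$ and variance $(\sigma_0^2+\kappa_0^2\lambda_0)/(2\theta_0)$, while $v=1$ and $g=\phi_{\sigma_0^2}$. Now restrict to $(\theta_1,\theta_2,\theta_3)=(\theta,\kappa\lambda,\lambda)$. If $\lambda$ moves by $w/\sqrt{n\Delta_n}$ and $\kappa$ by $O(n^{-1/2})$, then $\theta_2$ moves by $(\kappa_0w+o(1))/\sqrt{n\Delta_n}$. The claim follows from \eqref{LAN}.
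\end{proof}

\begin{remark}
Fixing $\kappa=1$ gives \cite[Theorem 2.1]{T} with no condition on $n\Delta_n^2$. In the arXiv version of that paper, the condition is printed as $n\Delta_n^2\to\infty$ and used as $n\Delta_n^2\to0$. The first entry of the information is printed there with $\sigma_0^2+1$, which should be $\sigma_0^2+\lambda_0$ in view of the variance of $\pi$. The restriction argument above applies to any model in which several coefficients share a parameter.
\end{remark}

\begin{remark}
For an atom in dimension one, the information per jump is $(\partial_\kappa c)^2/\Delta_n$ times the Fisher information for location of $\int_0^1\phi_{V_u}du$. The variance $V_u$ already appears in \cite[Theorem 3.1]{CDG}. There the relative position $u$ of the jump in its sampling interval is observed, and the information is $(\partial_\kappa c)^2/(\Delta_nV_u)$. If $\partial_\kappa c\neq0$ and $V_0\ne V_1$, the Cauchy--Schwarz inequality shows that ours is strictly smaller than the average of theirs over $u$. So the unobserved jump times cost information at first order.
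\end{remark}

\begin{remark}
Consider an Ornstein--Uhlenbeck process with volatility $\sigma$ whose jumps arrive at rate $\lambda$ and equal $\kappa\ne0$ plus a standard exponential variable. Here $\alpha=1$, so LAN holds if and only if $n\Delta_n^{3/2}\to\infty$. The rate for $\kappa$ is $n^{1/2}\Delta_n^{1/4}$, and
$$\Gamma_3=\frac{\lambda_0}{\sigma_0}\int_\R\frac{\phi_1(r)^2}{\int_{-\infty}^r\phi_1}\,dr.$$
Uniform jumps with unknown nonzero endpoints have the same rate and threshold. Shifted gamma jumps of shape $\alpha<2$ give every order in $(0,2)$.
\end{remark}

\section{Preliminaries}

Put $\e=\sqrt{\Delta_n}$. The symbol $K(x)$ stands for a function $C\br x^C$ which may change from line to line and does not depend on $\e$ or $\vt$. The norm of $L^2(dy)$ is written $\|\cdot\|$.

Fix $\delta_0\in(0,1)$ such that $(a,r)\mapsto a+r$, with $a\in M$, $r\in T_a^\perp$ and $|r|\le\delta_0$, is a diffeomorphism onto $\{|z|_M\le\delta_0\}$. In these coordinates $|z|_M=|r|$ and $dz=(1+O(|r|))\,\varsigma(da)\,dr$. We assume $\e\le\delta_0$. By (A3) and (A4), for $t>0$ and $a\in M$,
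\begin{equation}\label{mass}
\nu_\theta(|z|_M\le t)\le Ct^\alpha,\qquad \nu_\theta(|z-a|\le t)\le Ct^{m+\alpha}.
\end{equation}
Since $\alpha<2$, a dyadic decomposition then gives, for $t\le1$ and every $l$,
\begin{equation}\label{dyadic}
\int_{\{|z|_M\ge t\}}(|z|_M\wedge1)^{-2}\br z^l\,d\nu_\theta\le C_l\,t^{\alpha-2}.
\end{equation}

For $f\ge0$, let $\I(f,\dot f)=\int|\dot f|^2/f\,dy$, with the convention $0/0=0$. For any mixture over an index $\omega$, the Cauchy--Schwarz inequality gives, pointwise in $y$,
\begin{equation}\label{convex}
\frac{|\int\dot f_\omega|^2}{\int f_\omega}\le\int\frac{|\dot f_\omega|^2}{f_\omega},\qquad
\bigg(\Big(\int f_\omega\Big)^{1/2}-\Big(\int\tilde f_\omega\Big)^{1/2}\bigg)^2\le\int\big(f_\omega^{1/2}-\tilde f_\omega^{1/2}\big)^2 .
\end{equation}
If $f_t(y)\geq0$ is $C^1$ in $t$ and $\I(f_t,\partial_tf_t)$ is bounded, then for almost every $y$
\begin{equation}\label{root}
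\sqrt{f_1}-\sqrt{f_0}=\frac12\int_0^1\frac{\partial_tf_t}{\sqrt{f_t}}\,dt,\qquad\text{so that}\qquad
\|\sqrt{f_1}-\sqrt{f_0}\|^2\le\frac14\sup_t\I(f_t,\partial_tf_t).
\end{equation}
To see this, differentiate $\sqrt{f_t+\eta}$ and let $\eta\downarrow0$.

A jump configuration is a list $\omega=(u_i,z_i)_{i\le j}$ with $j\geq0$ and $0<u_1<\dots<u_j<1$. After rescaling time, the configuration of one sampling interval has the law
$$
\mathcal P_\theta(d\omega)=e^{-\e^2\Lambda(\theta)}\,\e^{2j}\prod_{i\le j}du_i\,\nu_\theta(dz_i),\qquad\Lambda(\theta)=\nu_\theta(\R^d).
$$
Given $\omega$ and the starting point $x$, the next observation has the law of $\xi_1$, where
\begin{equation}\label{xi}
\xi_s=x+\e^2\int_0^sb(\theta,\xi_t)\,dt+\e\int_0^s\sigma(\gamma,\xi_t)\,dW_t+\sum_{u_i\le s}c(\kappa,\xi_{u_i-},z_i)
\end{equation}
and $W$ is a Brownian motion. Let $y_\omega$ be the deterministic value of $\xi_1$ at $\e=0$, and let $F=(\xi_1-y_\omega)/\e$. In particular $y_\emptyset=x$ and $y_{(u,z)}=x+c(\kappa,x,z)$. We write $K_\omega$ for any bound of the form $C^{j+1}\br x^C\prod_i\br{z_i}^C$, with $C$ independent of $(\e,\vt,x,\omega)$. Lemmas \ref{cond}, \ref{split} and \ref{local} below are proved in Section 7.

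\begin{lemma}\label{cond}
The variable $F$ has a density $q_\omega(w)$ which is $C^1$ in $(\vt,w)$. Put $q'_\omega=(\e^{-1}\nabla_\theta q_\omega,\nabla_\gamma q_\omega)$ and $\dot q_\omega=(q'_\omega,\nabla_\kappa q_\omega,\nabla_wq_\omega)$.

\textup{(i)} We have $|\partial_\kappa y_\omega|\le K_\omega$ and, for every $l$, $\ q_\omega+|\dot q_\omega|+|\dot q_\omega|^2/q_\omega\le K_\omega\br w^{-l}$.

\textup{(ii)} For fixed $x$ and $(u_i)$, the functions $q_\omega$ and $\dot q_\omega$ are jointly continuous in $(\e,\vt,(z_i),w)$ up to $\e=0$. At $\e=0$ and $\vt=\vt_0$,
$$
q_\emptyset=\phi_{\Sigma(x)},\qquad q'_\emptyset=\zeta\,\phi_{\Sigma(x)},\qquad\text{where}\quad
\zeta(w)=\big((\partial_\theta b)^*\Sigma^{-1}w,\ \nabla_\gamma\log\phi_\Sigma(w)\big),
$$
and, for $a\in M$, $q_{(u,a)}=\phi_{V_u}$ and $\nabla_wq_{(u,a)}=\nabla\phi_{V_u}$.
\end{lemma}

The density of $\xi_1$ is $k_\omega(y)=\e^{-d}q_\omega(w)$, where $w=(y-y_\omega)/\e$. Hence
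\begin{gather}
\e\nabla_\kappa k_\omega(y)=\e^{-d}\big(\e\nabla_\kappa q_\omega-(\partial_\kappa y_\omega)^*\nabla_wq_\omega\big)(w),\label{dk}\\
k_\omega+\e|\nabla_\kappa k_\omega|+\e^2|\nabla_\kappa k_\omega|^2/k_\omega\le K_\omega\,\e^{-d}\br w^{-l}.\label{kbound}
\end{gather}
The transition density $p=p^\vt(x,\cdot)=\int k_\omega\,\mathcal P_\theta(d\omega)$ is $C^1$ in $\vt$, by (A3) and dominated convergence. We split it according to the number of jumps:
$$
p=p_{(0)}+p_{(1)}+p_{(\ge2)},\qquad p_{(1)}=\e^2e^{-\e^2\Lambda}f,\qquad f=\int_0^1\!\!\int k_{(u,z)}\,\nu_\theta(dz)\,du .
$$
The term $p_{(0)}$ does not depend on $\kappa$.

\begin{lemma}\label{split}
For $0<\delta\le\delta_0$ there is a decomposition $\nu_\theta=\nu^-+\nu^+$ into nonnegative measures, free of $\kappa$, such that $\nu^-$ is carried by $\{|z|_M\le\delta\}$ and the corresponding decomposition $f=f^-+f^+$ satisfies
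$$\I(f^+,\nabla_\kappa f^+)\le K(x)\,\delta^{\alpha-2}.$$
The function $K$ does not depend on $\delta$.
\end{lemma}

We refer to this as splitting at level $\delta$. Define the normalized score $S=S^\vt=(S',S'')$ by
$$
S'=(\e^{-1}\nabla_\theta p,\ \nabla_\gamma p)/p,\qquad S''=\e^{-\alpha/2}\,\nabla_\kappa p/p .
$$
Differentiating the mixture gives
\begin{equation}\label{H}
S'p=\int H_\omega k_\omega\,\mathcal P_\theta(d\omega),\qquad
H_\omega=\frac{q'_\omega}{q_\omega}(w)+\Big(\e^{-1}\sum_{i\le j}\ell(\theta,z_i)-\e\nabla\Lambda,\ 0\Big).
\end{equation}

\begin{lemma}\label{bounds}
We have $\int Sp\,dy=0$ and
\begin{gather}
\int|S|^2p\,dy\le K(x),\qquad \I(f,\nabla_\kappa f)\le K(x)\e^{\alpha-2},\qquad \I(p_{(\ge2)},\nabla_\kappa p_{(\ge2)})\le K(x)\e^2.\label{b1}
\end{gather}
If $0<|\kappa-\kappa_0|\le\delta_0$, then
\begin{equation}\label{b2}
\big\|\sqrt{p^{\theta,\gamma,\kappa}}-\sqrt{p^{\theta,\gamma,\kappa_0}}\big\|^2\le K(x)\,\e^2|\kappa-\kappa_0|^\alpha .
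\end{equation}
\end{lemma}

\begin{proof}
The score is centered because $\int\dot q_\omega\,dw=0$ and the second term of $H_\omega$ has $\mathcal P_\theta$-mean zero. By (A3), the configurations with $j$ jumps contribute at most $K(x)(C\e^2)^j/j!$ to $\int K_\omega\,d\mathcal P_\theta$. Together with \eqref{convex} and \eqref{kbound}, this gives the third bound in \eqref{b1}. In the same way,
\begin{equation}\label{Hbound}
\iint|H_\omega|^2k_\omega\,dy\,d\mathcal P_\theta\le K(x),\qquad \iint_{\{j\ge2\}}|H_\omega|^2k_\omega\,dy\,d\mathcal P_\theta\le K(x)\e^2 .
\end{equation}
Split at level $\e$. By \eqref{mass} and \eqref{kbound}, $\I(f^-,\nabla_\kappa f^-)\le K(x)\e^{\alpha-2}$. Lemma \ref{split} and \eqref{convex} then give the second bound. The first follows from the other two, \eqref{Hbound} and \eqref{convex}.

For \eqref{b2}, split at level $\delta=|\kappa-\kappa_0|$ and use the second inequality in \eqref{convex}. The part $f^-$ contributes at most its total mass under the two parameters, which is at most $C\e^2\delta^\alpha$. By \eqref{root}, the parts $f^+$ and $p_{(\ge2)}$ contribute at most $K(x)\e^2\delta^2\delta^{\alpha-2}$ and $K(x)\e^2\delta^2$.
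\end{proof}

Now fix $x$. In arguments with $x$ fixed, constants may depend on $x$. Write $c_\kappa=c(\kappa,x,\cdot)$ and $\mathbf z(y)=c_{\kappa_0}^{-1}(y-x)$. There is $c_1>0$ such that
\begin{equation}\label{sep}
|c_{\kappa_0}(z')-c_\kappa(z)|\ge c_1(|z-z'|\wedge1)-C|\kappa-\kappa_0|\qquad\text{if }|z|_M\wedge|z'|_M\le1 .
\end{equation}
Indeed, changing the parameter at the point which is close to $M$ costs at most $C|\kappa-\kappa_0|$. Moreover, by the implicit function theorem, $c_\kappa^{-1}$ is Lipschitz on each ball, uniformly in $\kappa$.

Define the tube $A(t)=\{y:|\mathbf z(y)|_M\le t\}$. For fixed $R$ and $\delta\to0$, we use on $A(R\delta)$ the coordinates
\begin{equation}\label{coord}
y=x+c_{\kappa_0}(a+\delta r),\quad |r|\le R,\qquad dy=(1+o(1))\,|\det G|\,\delta^{d-m}\,\varsigma(da)\,dr,
\end{equation}
where the $o(1)$ is uniform. If $x$ is good and $t$ is small, then $A(t)$ stays at a positive distance from $x$. By Lemma \ref{cond}(i), we then have
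\begin{equation}\label{tube}
\int_{A(t)}\big(p_{(0)}+p_{(\ge2)}\big)\,dy\le C\e^4 .
\end{equation}
We abbreviate $\lambda_a=\lambda(\theta_0,a)$.

\begin{lemma}\label{local}
Fix $x$ and $R$. Let $\e,\delta\to0$, $\vt\to\vt_0$ and $(\kappa-\kappa_0)/\delta\to h''$, and let $y$ be given by \eqref{coord}. Put $e_\delta=\delta^{d-m-\alpha}|\det G|$.

\textup{(i)} If $\delta=\e$, then for each $a$, uniformly in $|r|\le R$,
$$
e_\e f(y)\to\lambda_a\,g(r-vh''),\qquad e_\e\,\e\nabla_\kappa f(y)\to-\lambda_a\,v^*\nabla g(r-vh'').
$$
Moreover, $e_\e\big(f+\e^2|\nabla_\kappa f|^2/f\big)(y)$ is bounded uniformly in $(a,r)$.

\textup{(ii)} If $\alpha>0$ and $\e/\delta\to\varrho\in[0,\infty)$, then $e_\delta f(y)\to\lambda_a\,g^\varrho(r-vh'')$ in $L^1(M\times[-R,R])$.
\end{lemma}

We end with two limit theorems.

\begin{lemma}\label{erg}
Let $n\Delta_n\to\infty$. If $|\psi_n|\le K$ and $\psi_n\to\psi$ $\pi$-almost everywhere, then $n^{-1}\sum_{k<n}\psi_n(X_{t_k})\to\int\psi\,d\pi$ in probability. Also $n^{-1}\max_{k<n}K(X_{t_k})\to0$ in probability.
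\end{lemma}

\begin{proof}
The second claim follows from $\sup_t\E K(X_t)^2<\infty$. The same bound reduces the first claim, by truncation, to uniformly bounded functions. The averaged law of $X_{t_0},\dots,X_{t_{n-1}}$ tends to $\pi$ in total variation, so we may replace $\psi_n$ by $\psi$. We may also assume that $\int\psi\,d\pi=0$. Let $P_t$ be the semigroup. By (A5),
$$|\E\,\psi(X_s)\psi(X_{s+t})|\le\|\psi\|_\infty\,\E|P_t\psi(X_s)|\to0\qquad\text{as }s\wedge t\to\infty.$$
Hence the second moment of the average tends to zero.
\end{proof}

The next lemma is the quadratic mean criterion of \cite{J}, in the conditional form used in \cite{OU}. We include the short proof. Write $\E_k$ for the expectation given $X_{t_0},\dots,X_{t_k}$.

\begin{lemma}\label{crit}
Let $p=p^{\vt_0}$, and let $\chi_k=\chi^{(n)}(X_{t_k},X_{t_{k+1}})$ be square integrable martingale differences. Suppose that, in probability, $\sum_k\E_k\chi_k^2$ tends to a constant $J$, $\sum_k\E_k[\chi_k^2\one_{\{|\chi_k|>\eta\}}]\to0$ for all $\eta>0$, and
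$$
\sum_k\big\|\big(\sqrt{p^{\vt_n}}-\sqrt p-\tfrac12\chi^{(n)}\sqrt p\big)(X_{t_k},\cdot)\big\|^2\to0 .
$$
Then $\log Z_n(\vt_n)=\sum_k\chi_k-J/2+o_\P(1)$, and $\sum_k\chi_k$ converges in law to $\mathcal N(0,J)$.
\end{lemma}

\begin{proof}
The first two conditions give the central limit theorem, $\max_k|\chi_k|\to0$ and $\sum_k\chi_k^2\to J$; see \cite[Theorem 2.23 and Corollary 3.1]{HH}. Write $\sqrt{p^{\vt_n}/p}\,(X_{t_k},X_{t_{k+1}})=1+\chi_k/2+r_k$. Then $\sum\E_kr_k^2\to0$. By Lenglart's inequality, $\sum r_k^2\to0$ and $\sum(r_k-\E_kr_k)\to0$. Moreover,
$$\sum_k\E_kr_k=-\frac12\sum_k\big\|(\sqrt{p^{\vt_n}}-\sqrt p)(X_{t_k},\cdot)\big\|^2\to-\frac J8.$$
The expansion $2\log(1+t)=2t-t^2+o(t^2)$ concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{th1}}

We first write down an explicit approximation of the score. We then show that the remainder is negligible, and finally compute the information and apply Lemma \ref{crit}. Until the last step, $x$ is a fixed good point. The symbol $\eta_R$ denotes a quantity which does not depend on $n$ and tends to $0$ as $R\to\infty$.

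\subsection{Expansion of the score}
Since $\mathbf z(x)\notin M$, this point is not an atom of $\nu$. We can therefore choose continuous functions $\ell_R$, with compact support in $\R^d\setminus\{\mathbf z(x)\}$, such that $\ell_R\to\ell(\theta_0,\cdot)$ in $L^2(\nu_{\theta_0})$ as $R\to\infty$. Define $s=(s',s'')$ by
\begin{align*}
s'(y)&=\zeta\Big(\frac{y-x}\e\Big)\one_{\{|y-x|\le R\e\}}+\big(\e^{-1}\ell_R(\mathbf z(y)),\,0\big),\\
s''(y)&=-\e^{-1-\alpha/2}\,v^*\nabla\log g(r)\;\one_{A(R\e)}(y),
\end{align*}
where $(a,r)$ are the coordinates \eqref{coord} with $\delta=\e$. These functions do not depend on $\vt$, and
\begin{equation}\label{sup}
\|s'\|_\infty\le C_R\,\e^{-1},\qquad\|s''\|_\infty\le C_R\,\e^{-1-\alpha/2}.
\end{equation}

\subsection{Negligible contributions}

\begin{lemma}\label{neg1}
If $\e\to0$ and $\vt\to\vt_0$, then $\limsup\int|S'-s'|^2p\,dy\le\eta_R$.
\end{lemma}

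\begin{proof}
By \eqref{H} and \eqref{convex}, the integral is at most $\iint|H_\omega-s'|^2k_\omega\,dy\,d\mathcal P_\theta$. The configurations with $j\ge2$ contribute $O(\e^2)$, by \eqref{Hbound} and \eqref{sup}.

Let $j=0$. The function $\ell_R\circ\mathbf z$ vanishes near $x$, so by Lemma \ref{cond}(i) the second term of $s'$ is negligible. By Lemma \ref{cond} and dominated convergence, the contribution of $j=0$ tends to $\int_{|w|>R}|\zeta|^2\phi_{\Sigma(x)}\,dw$.

For $j=1$, the contribution is at most $\int_0^1\!\int\E|\e(H_{(u,z)}-s')(\xi_1)|^2\,\nu_\theta(dz)\,du$. In this $L^2$ norm, Lemma \ref{cond}(i) gives
$$\e(H_{(u,z)}-s')(\xi_1)=\big(\ell(\theta,z)-\ell_R(\mathbf z(\xi_1)),\,0\big)+O(\e).$$
For fixed $(u,z)$, we have $\mathbf z(\xi_1)\to z$ in probability. By (A3) and dominated convergence, the bound tends to $\int|\ell(\theta_0,\cdot)-\ell_R|^2\,d\nu_{\theta_0}$.
\end{proof}

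\begin{lemma}\label{neg2}
If $\e\to0$, $\vt\to\vt_0$ and $\kappa-\kappa_0=o(\e)$, then $\limsup\int|S''-s''|^2p\,dy\le CR^{\alpha-2}$.
\end{lemma}

\begin{proof}
The integral equals $\I(p,\e^{-\alpha/2}\nabla_\kappa p-s''p)$. By \eqref{convex}, it is at most the sum of the same expressions for $p_{(0)}$, $p_{(1)}$ and $p_{(\ge2)}$. The first and the last are $O(\e^{2-\alpha})$, by \eqref{b1}, \eqref{tube} and \eqref{sup}. The second is at most
$$
\e^{-\alpha}\int_{A(R\e)}\frac{|\e\nabla_\kappa f+f\,v^*\nabla\log g|^2}{f}\,dy+\e^{2-\alpha}\int_{A(R\e)^c}\frac{|\nabla_\kappa f|^2}f\,dy .
$$
The first term tends to $0$, by \eqref{coord}, Lemma \ref{local}(i) with $h''=0$, and bounded convergence.

For the second term, split at level $R\e/2$ and use \eqref{convex}. By Lemma \ref{split}, $f^+$ contributes at most $CR^{\alpha-2}$. If $|z|_M\le R\e/2$ and $y\notin A(R\e)$, then \eqref{sep} gives $|y-y_{(u,z)}|\ge c_1R\e/4$ for small $\e$. By \eqref{mass} and \eqref{kbound}, $f^-$ therefore contributes at most $C\e^{-\alpha}(R\e)^\alpha R^{-2}=CR^{\alpha-2}$.
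\end{proof}

\subsection{Main contributions: LAN property}
In this subsection, $p$ and $S$ without a superscript are taken at $\vt_0$.

\begin{lemma}\label{gram}
We have $|\Gamma(x)|\le K(x)$ and $\limsup_{\e\to0}\big|\int ss^*p\,dy-\Gamma(x)\big|\le\eta_R$.
\end{lemma}

\begin{proof}
By Lemma \ref{local}(i),
$$
\e^{2-\alpha}\int_{A(R\e)}\frac{|\nabla_\kappa f|^2}f\,dy\to\int_M\lambda_a\int_{|r|\le R}\frac{|v^*\nabla g|^2}g\,dr\,\varsigma(da).
$$
The left side is at most $K(x)$ by \eqref{b1}. Letting $R\to\infty$ gives $\operatorname{tr}\Gamma_3(x)\le K(x)$. The other two blocks are bounded by (A1) and (A3).

For small $\e$, the two terms of $s'$ have disjoint supports. As in the proof of Lemma \ref{neg1}, only $p_{(0)}$ matters for the first and only $p_{(1)}$ for the second. Hence
$$
\int s's'^*p\,dy\to\int_{|w|\le R}\zeta\zeta^*\phi_{\Sigma(x)}\,dw+\diag\Big(\int\ell_R\ell_R^*\,d\nu_{\theta_0},\,0\Big).
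$$
The first block of $\zeta$ is odd and the second is even, so this matrix tends to $\Gamma'(x)$ as $R\to\infty$.

By \eqref{tube}, only $p_{(1)}$ matters for the entries involving $s''$. Lemma \ref{local}(i) and \eqref{coord} give
\begin{align*}
\int s''s''^*p\,dy&=\int_M\lambda_a\int_{|r|\le R}\frac{v^*\nabla g\,\nabla g^*v}{g}\,dr\,\varsigma(da)+o(1),\\
\int s's''^*p\,dy&=-\e^{\alpha/2}\int_M\lambda_a\,(\ell_R(a),0)\Big(\int_{|r|\le R}\nabla g\,dr\Big)^{\!*}v\,\varsigma(da)+o(1).
\end{align*}
The first integral tends to $\Gamma_3(x)$ as $R\to\infty$. The second line tends to $0$ as $\e\to0$. This is clear if $\alpha>0$, and if $\alpha=0$ the inner integral vanishes because $g$ is even.
\end{proof}

\begin{proposition}\label{dqm}
Let $n\e^{2+\alpha}\to\infty$, $h_n\to h$ and $\vt_n=\vt_0+\varphi_nh_n$. Then, for every $\eta>0$,
\begin{gather}
\big\|\sqrt n\big(\sqrt{p^{\vt_n}}-\sqrt p\big)-\tfrac12h^*S\sqrt p\big\|^2\to0,\label{d1}\\
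\int SS^*p\,dy\to\Gamma(x),\qquad\int|S|^2\one_{\{|S|>\eta\sqrt n\}}\,p\,dy\to0.\label{d2}
\end{gather}
The three left sides are bounded by $K(x)$ for all $x$. If $h''_n=0$, then \eqref{d1} requires only $n\e^2\to\infty$.
\end{proposition}

\begin{proof}
Let $p^t$ and $S^t$ correspond to the parameter $\vt_0+t\varphi_nh_n$. Then $\partial_tp^t=n^{-1/2}h_n^*S^tp^t$. By \eqref{root} and \eqref{b1},
$$
\sqrt n\big(\sqrt{p^{\vt_n}}-\sqrt p\big)=\frac12\int_0^1h_n^*S^t\sqrt{p^t}\,dt,\qquad\|\sqrt{p^t}-\sqrt p\|\le\frac{K(x)}{\sqrt n}.
$$
The bounds by $K(x)$ follow. Next,
$$
\|S^t\sqrt{p^t}-S\sqrt p\|\le\|(S^t-s)\sqrt{p^t}\|+\|s\|_\infty\|\sqrt{p^t}-\sqrt p\|+\|(S-s)\sqrt p\| .
$$
By \eqref{sup}, $\|s\|_\infty=o(\sqrt n)$, so the middle term tends to $0$. The shift of $\kappa$ is $O(\e(n\e^{2+\alpha})^{-1/2})=o(\e)$, so Lemmas \ref{neg1} and \ref{neg2} apply to the other two terms. Letting $n\to\infty$ and then $R\to\infty$, we see that the left side tends to $0$ for each $t$. Dominated convergence gives \eqref{d1}. If $h_n''=0$, this argument involves only $S'$ and $s'$, and $\|s'\|_\infty=o(\sqrt n)$ as soon as $n\e^2\to\infty$.

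The first limit in \eqref{d2} follows from Lemmas \ref{neg1}--\ref{gram}. For the second, note that for large $n$ we have $|S|\le2|S-s|$ on $\{|S|>\eta\sqrt n\}$.
\end{proof}

We can now finish the proof. Put $\mathcal N_n=n^{-1/2}\sum_{k<n}S(X_{t_k},X_{t_{k+1}})$ and $\chi^{(n)}=n^{-1/2}h^*S$. By Lemma \ref{bounds}, the $\chi_k$ are square integrable martingale differences. Since $\pi$-almost every point is good, Proposition \ref{dqm} and Lemma \ref{erg} give the three hypotheses of Lemma \ref{crit}, with $J=h^*\Gamma h$. That lemma and the Cram\'er--Wold device prove Theorem \ref{th1}. \qed

\section{Proof of Theorem \ref{th2}}

We compute the Mellin transform of the likelihood ratios, first for one step and then for the whole sample. Part (ii) follows from the same computation.

\subsection{One step}
Assume the hypotheses of part (i), and put $\delta=(n\Delta_n)^{-1/\alpha}$. Then $\delta\to0$, $n\e^2\delta^\alpha=1$ and $\e/\delta\to\varrho$. Take sequences $h_{i,n}\to h_i$ for $0\le i\le i_0$, with $h_{0,n}=0$, and let $\vt_{i,n}=\vt_0+\widetilde\varphi_nh_{i,n}$. Take weights $\tau_i>0$ with sum $1$, and denote weighted means by a bar. For $U\in[0,\infty)^{i_0+1}$, set
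$$
\Phi(U)=\sum_i\tau_iU_i^2-\prod_iU_i^{2\tau_i},\qquad\Phi_2(U)=2\sum_i\tau_i(U_i-\bar U)^2,\qquad D=\max_i|U_i-U_0| .
$$
Taylor's formula for $D\le U_0/2$, and the trivial bound otherwise, give
\begin{equation}\label{taylor}
0\le\Phi\le CD^2,\qquad|\Phi-\Phi_2|\le CD^2\min(1,D/U_0).
\end{equation}
From now on $U_i=\sqrt{p^{\vt_{i,n}}(x,\cdot)}$ and $\Psi_n(x)=n\int\Phi(U)\,dy$.

\begin{lemma}\label{step}
We have $0\le\Psi_n(x)\le K(x)$. For good $x$, $\Psi_n(x)$ converges to
$$
\Psi(x)=\frac12\sum_i\tau_i(h_i'-\bar h')^*\Gamma'(x)(h_i'-\bar h')+\int_M\lambda_a\int_\R\Phi\Big(\big(\sqrt{g^\varrho(r-vh_i'')}\,\big)_i\Big)\,dr\,\varsigma(da).
$$
\end{lemma}

\begin{proof}
Let $\widetilde U_i$ be $U_i$ with the parameter $\kappa$ reset to $\kappa_0$. By \eqref{root}, \eqref{b1} and \eqref{b2}, both $n\|\widetilde U_i-U_0\|^2$ and $n\|U_i-\widetilde U_i\|^2$ are at most $K(x)$. Together with \eqref{taylor}, this bounds $\Psi_n$. Now let $x$ be good and $A=A(R\delta)$, with $R$ large.

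\emph{On the tube.} We have $n\e^4\to0$. By \eqref{coord}, \eqref{tube} and Lemma \ref{local}(ii), the measure $nU_i^2\,dy$ on $A$, written in the coordinates $(a,r)$, converges in total variation to $\lambda_ag^\varrho(r-vh_i'')\,\varsigma(da)\,dr$. The function $\Phi$ is continuous, homogeneous of degree two, and at most $\sum_iU_i^2$. Hence $n\int_A\Phi(U)\,dy$ converges to the second term of $\Psi(x)$ restricted to $|r|\le R$.

\emph{Off the tube.} We first show that
\begin{equation}\label{off}
\limsup_n\ n\int_{A^c}(U_i-\widetilde U_i)^2\,dy\le CR^{\alpha-2}.
\end{equation}
Split at level $R\delta/2$ and use \eqref{convex}. By \eqref{root}, the part $p_{(\ge2)}$ contributes $O(n\e^2\delta^2)=o(1)$, and $f^+$ contributes at most $Cn\e^2\delta^2(R\delta)^{\alpha-2}=CR^{\alpha-2}$. The part $f^-$ contributes at most $n\e^2$ times its total mass on $A^c$ under the two parameters. By \eqref{sep}, a mark with $|z|_M\le R\delta/2$ leads to $\xi_1\notin A$ only if $\e|F|\ge c_1R\delta/4$. Since $\e=O(\delta)$, this event has probability at most $CR^{-2}$. So $f^-$ contributes at most $Cn\e^2(R\delta)^\alpha R^{-2}=CR^{\alpha-2}$, which proves \eqref{off}.

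Combining \eqref{off}, the last assertion of Proposition \ref{dqm} and Lemma \ref{neg1}, we obtain
$$
\sqrt n\,(U_i-U_0)=\tfrac12h_i'^*s'\,U_0+r_i,\qquad\limsup_n\int_{A^c}r_i^2\,dy\le\eta_R .
$$
Since $\|s'\|_\infty=o(\sqrt n)$, \eqref{taylor} gives
$$
n\int_{A^c}|\Phi-\Phi_2|(U)\,dy\le C\sum_i\int_{A^c}r_i^2\,dy+\frac{C\|s'\|_\infty}{\sqrt n}\int|s'|^2U_0^2\,dy\le\eta_R+o(1).
$$
Also $\int_A|s'|^2U_0^2\,dy\to0$, because $\int_AU_0^2\,dy=O(1/n)$. The quadratic form $\Phi_2$ depends only on the differences $U_i-U_0$. By Lemma \ref{gram}, $n\int_{A^c}\Phi_2(U)\,dy$ is therefore within $\eta_R+o(1)$ of the first term of $\Psi(x)$. It remains to let $R\to\infty$.
\end{proof}

\subsection{The Poisson limit}
Let $Z_{k,i}$ be the likelihood ratio of $\vt_{i,n}$ based on the first $k$ steps, and put
$$
L_k=\prod_{i\ge1}Z_{k,i}^{\tau_i},\qquad\Pi_k=\prod_{l<k}\Big(1-\frac{\Psi_n(X_{t_l})}n\Big).
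$$
Then $\E_kL_{k+1}=L_k(1-\Psi_n(X_{t_k})/n)$. By Lemmas \ref{erg} and \ref{step}, $\Pi_n$ tends in probability to $\Pi=\exp(-\int\Psi\,d\pi)>0$.

Let $k_n$ be the first $k<n$ with $\Pi_{k+1}<\Pi/2$, and let $k_n=n$ if there is none. This is a stopping time with $\P(k_n<n)\to0$ and $\Pi_{k_n}\ge\Pi/2$, and $\E[L_{k_n}/\Pi_{k_n}]=1$. Likelihood ratios are supermartingales, so H\"older's inequality shows that $L_{k_n}$ and $L_n$ have moments of order $1/(1-\tau_0)>1$ bounded by $1$. Thus $L_{k_n}/\Pi_{k_n}-L_n/\Pi$ is uniformly integrable, and it tends to $0$ in probability. We conclude that
\begin{equation}\label{mellin}
\E\prod_{i\ge1}Z_n(\vt_{i,n})^{\tau_i}\longrightarrow\exp\Big(-\int\Psi\,d\pi\Big).
\end{equation}

For Poisson processes with intensity densities $\mu_i$, the Hellinger transform $\int\prod_i(d\mathrm Q_i)^{\tau_i}$ equals $\exp(-\int\Phi((\sqrt{\mu_i})_i))$. For finite intensities this follows from the explicit likelihood, and in general from independence over a partition into sets of finite intensity. Together with the Gaussian Laplace transform, this shows that the right side of \eqref{mellin} is $\E\prod_{i\ge1}Z(h_i)^{\tau_i}$.

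The vectors $(Z_n(\vt_{i,n}))_{i\ge1}$ are tight, since their coordinates have means at most $1$. Apply \eqref{mellin} to every subfamily. By uniform integrability, any limit law has the same Mellin transforms as $(Z(h_i))_i$, for every subfamily and all positive exponents with sum less than $1$. By uniqueness of Laplace transforms, these determine the law of each subfamily on the event that all its coordinates are positive. Inclusion--exclusion then determines the joint law. This proves (i).

\subsection{Failure of the LAN property}
Suppose that \eqref{LAN} holds with some $\varphi_n\to0$ and a positive definite information matrix. Choose a unit vector $e$ with $e^*\Gamma_3e>0$, and put $\delta_n=1/|\varphi_n^{-1}(0,0,e)|$, which tends to $0$. Let $Z_n^t=Z_n(\theta_0,\gamma_0,\kappa_0+t\delta_ne)$. Pass to a subsequence along which $n\e^{2+\alpha}$ has a finite limit and the unit vectors $\delta_n\varphi_n^{-1}(0,0,e)$ converge. Then there is $J>0$ such that, for all $t\in\R$,
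\begin{equation}\label{contra}
\log Z_n^t\overset{\mathcal L}{\longrightarrow}\mathcal N(-t^2J/2,\,t^2J),\qquad\text{and hence}\qquad\E\sqrt{Z_n^t}\to e^{-t^2J/8}.
\end{equation}
Along a further subsequence, one of the following three cases occurs. In the last two, necessarily $\alpha>0$.

\emph{Case 1: $n\Delta_n$ is bounded.} Since $p_{(0)}$ does not depend on $\kappa$, we have $\E\sqrt{Z_n^t}\ge e^{-n\Delta_n\Lambda(\theta_0)}$. This contradicts \eqref{contra} for large $t$.

\emph{Case 2: $n\Delta_n\to\infty$ and $n\Delta_n\delta_n^\alpha$ has a finite limit.} Apply \eqref{mellin} to $Z_n^t$ with $\tau_0=\tau_1=1/2$. Then $\Phi(U)=(U_1-U_0)^2/2$, and \eqref{b2} gives $\int\Psi\,d\pi\le C|t|^\alpha$, with $C$ independent of $t$. So $t^2J/8\le C|t|^\alpha$ for all $t$. This is false, because $\alpha<2$.

\emph{Case 3: $n\Delta_n\to\infty$ and $n\Delta_n\delta_n^\alpha\to\infty$.} Then $\e/\delta_n\to0$. Let
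$$D_n(x)=\big\|\sqrt{p^{\theta_0,\gamma_0,\kappa_0+\delta_ne}}-\sqrt{p^{\vt_0}}\big\|^2.$$
Restrict the integral to $A(\delta_n)$. Since $\e^4=o(\e^2\delta_n^\alpha)$, \eqref{tube} and Lemma \ref{local}(ii) give, for good $x$,
$$
\liminf_n\frac{D_n(x)}{\e^2\delta_n^\alpha}\ge D_\infty(x):=\int_M\lambda_a\int_{-1}^1\Big(\sqrt{g^0(r-ve)}-\sqrt{g^0(r)}\Big)^2dr\,\varsigma(da).
$$
By the choice of $e$, $D_\infty>0$ on a set of positive $\pi$-measure. Apply Lemma \ref{erg} to the functions $\min\{D_n/(\e^2\delta_n^\alpha),D_\infty,1\}$. This gives $\sum_kD_n(X_{t_k})\to\infty$ in probability, and so $\Pi_n=\prod_k(1-D_n(X_{t_k})/2)\to0$. The factors are positive, as in Case 1, and $\sqrt{Z_n^1}/\Pi_n$ has mean $1$. Hence $Z_n^1\to0$ in probability, which contradicts \eqref{contra}. This proves (ii). \qed

\section{Conclusion}

When the parameter moves a singularity of the jump measure, the information about it comes from the jumps which fall close to that singularity. The model is LAN exactly when the number of jumps within distance $\sqrt{\Delta_n}$ of it diverges. The rates obtained range from $\sqrt n$ for atoms down towards the regular rate $\sqrt{n\Delta_n}$ as $\alpha\uparrow2$. Our results concern likelihood ratios and the resulting lower bounds; we have not constructed estimators that attain them. We have also not treated the borderline order $\alpha=2$, infinite jump activity, or jumps for which $I+\partial_xc$ is singular.

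\section{Appendix}

\subsection{Density conditioned on the jumps: proof of Lemma \ref{cond}}
We use the notation of \cite{N} for the Malliavin calculus with respect to $W$. Call a family of random variables \emph{moderate} if each of its $\mathbb D^{k,l}$ norms is bounded by some $K_\omega$. By H\"older's inequality, products of moderate families are moderate.

Between jumps, \eqref{xi} is an equation with smooth Lipschitz coefficients, and at each jump a smooth map is applied. By the standard differentiability theory (see \cite{KS}, \cite{W} and \cite[Section 2.2]{N}), $\xi_s$ is a smooth $\mathbb D^\infty$-valued function of $(\e,\vt,x,(z_i))$ for $\e\in[0,1]$. Its derivatives solve the formally differentiated equations. We must check how the bounds depend on $\omega$.

Let $J_s=\partial_x\xi_s$. By the Burkholder and Gronwall inequalities, the $L^l$ norms of the running suprema of $\br\xi$, $|J|$ and $|J^{-1}|$ are multiplied by at most a constant between two jumps. By (A1) and (A2), they are multiplied by at most $C\br{z_i}^C$ at the $i$th jump. So these norms are bounded by some $K_\omega$. Every other derivative of $\xi$, in the parameters or in the Malliavin sense, solves a linear equation with the same homogeneous part as $J$. Its initial value and source terms are polynomials in derivatives of lower order, with coefficients of polynomial growth in $(\xi,z_i)$. The same estimate and induction on the order show that $\xi_s$, $J_s^{\pm1}$ and their parameter derivatives are moderate, uniformly in $s$. At $\e=0$ this bounds $\partial_\kappa y_\omega$.

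Since $F=\int_0^1(\partial_\e\xi_1)(t\e)\,dt$, the variable $F$ is smooth up to $\e=0$, and it is moderate together with its derivatives. Variation of constants gives
\begin{equation}\label{voc}
D_sF=J_1J_s^{-1}\sigma(\gamma,\xi_s),\qquad\e^{-1}\partial_\theta F=\int_0^1J_1J_s^{-1}\partial_\theta b(\theta,\xi_s)\,ds .
\end{equation}
The smallest eigenvalue of the Malliavin matrix of $F$ is at least $(\sup_s|\sigma^{-1}(\gamma,\xi_s)J_sJ_1^{-1}|)^{-2}$. So the inverse of this matrix is moderate, including at $\e=0$.

By \cite[Proposition 2.1.4]{N}, for each moderate $\Upsilon$ there are moderate weights $\mathcal H_i(\Upsilon)$ such that $\E[\partial_i\psi(F)\Upsilon]=\E[\psi(F)\mathcal H_i(\Upsilon)]$ for all test functions $\psi$. They are continuous in the parameters when $\Upsilon$ is. As in \cite[Proposition 2.1.5]{N}, the measure $\E[\Upsilon;F\in dw]$ has the density
$$
q[\Upsilon](w)=\E\big[\one_{\{F_i>w_i\text{ for all }i\}}\,\mathcal H_1\cdots\mathcal H_d(\Upsilon)\big].
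$$
This density is bounded by some $K_\omega$. It is jointly continuous in the parameters and $w$, because the coordinates of $F$ have no atoms. The identity $(1+|w|^2)^lq[\Upsilon](w)=q[(1+|F|^2)^l\Upsilon](w)$ then gives $|q[\Upsilon](w)|\le K_\omega\br w^{-l}$.

Now $q_\omega=q[1]$ and $\partial_{w_i}q_\omega=-q[\mathcal H_i(1)]$. For a coordinate $\beta$ of $\vt$, differentiating $\E\psi(F)$ gives $\partial_\beta q_\omega=q[\sum_i\mathcal H_i(\partial_\beta F_i)]$. These identities hold in the sense of distributions, and hence classically by continuity. By \eqref{voc}, each component of $\dot q_\omega$ is thus of the form $q[\Upsilon]$, with $\Upsilon$ moderate and continuous up to $\e=0$. The Cauchy--Schwarz inequality gives $q[\Upsilon]^2\le q[1]\,q[\Upsilon^2]$. This proves (i) and the continuity in (ii).

At $\e=0$ the path $\xi$ is deterministic, and $F=\int_0^1J_1J_s^{-1}\sigma(\gamma,\xi_s)\,dW_s$. This variable is Gaussian, with covariance $\Sigma(x)$ if $\omega=\emptyset$ and $V_u$ if $\omega=(u,a)$. If $\omega=\emptyset$, then \eqref{voc} also gives $\e^{-1}\partial_\theta F=\partial_\theta b(\theta,x)$ at $\e=0$. So the limit of $\e^{-1}\nabla_\theta q_\emptyset$ is $-(\partial_\theta b)^*\nabla\phi_{\Sigma(x)}$. The formulas in (ii) follow. \qed

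\subsection{Integration by parts in the mark: proof of Lemma \ref{split}}
We take $\nu^+=\beta^2\,dz$. In case (a), $\nu^+$ is the absolutely continuous part of $\nu_\theta$. In case (b), let $\chi:\R_+\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$, and set
$$\beta=\chi(|z|_M/\delta)\,(|z|_M\wedge1)^{(\alpha-1)/2}\sqrt\lambda\;\one_{\mathcal D}.$$
In both cases $\beta$ is locally Lipschitz, and $\nu^-=\nu_\theta-\nu^+\geq0$ is carried by $\{|z|_M\le\delta\}$. By (A3), (A4) and \eqref{dyadic},
\begin{equation}\label{beta}
\int(\beta^2+|\nabla\beta|^2)\br z^l\,dz\le C_l\,\delta^{\alpha-2}.
\end{equation}

Fix $u$, a coordinate $\kappa_i$ and $\psi\in C_c^\infty(\R^d)$, and consider \eqref{xi} with the single jump $(u,z)$. The function $\bar\psi(y)=\E[\psi(\xi_1)\mid\xi_u=y]$ is $C^1$ and bounded, with bounded gradient. Neither $\bar\psi$ nor $\xi_{u-}$ depends on $(\kappa,z)$. Put
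$$\Upsilon=\bar\psi\big(\xi_{u-}+c(\kappa,\xi_{u-},z)\big),\qquad\mathbf v=\big((\partial_zc)^{-1}\partial_{\kappa_i}c\big)(\kappa,\xi_{u-},z).$$
Then $\partial_{\kappa_i}\Upsilon=\mathbf v\cdot\nabla_z\Upsilon$. The field $\beta^2\Upsilon\mathbf v$ belongs to $W^{1,1}(\R^d)$ by \eqref{beta}, so we may integrate by parts in $z$:
$$
\int\psi\,\partial_{\kappa_i}f^+\,dy=-\int_0^1\E\int\Upsilon\beta\,\big(\beta\operatorname{div}_z\mathbf v+2\,\mathbf v\cdot\nabla\beta\big)\,dz\,du .
$$
Both $\mathbf v$ and $\operatorname{div}_z\mathbf v$ have polynomial growth in $(\xi_{u-},z)$. The Cauchy--Schwarz and Jensen inequalities, together with \eqref{beta}, give
$$\Big(\int\psi\,\partial_{\kappa_i}f^+\,dy\Big)^2\le K(x)\,\delta^{\alpha-2}\int\psi^2f^+\,dy.$$
Since $C_c^\infty$ is dense in $L^2(f^+dy)$, the Riesz representation theorem gives the claim. \qed

\subsection{Local limits near the singularity: proof of Lemma \ref{local}}
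(i) Let $\nu^\e$ be the image of $\e^{-m-\alpha}\nu_\theta$ under $z\mapsto t=(z-a)/\e$. Then
\begin{equation}\label{blow}
\e^{d-m-\alpha}f(y)=\int_0^1\!\!\int q_{(u,a+\e t)}(w_\e(t))\,\nu^\e(dt)\,du,\qquad
w_\e(t)=\frac{c_{\kappa_0}(a+\e r)-c_\kappa(a+\e t)}\e .
\end{equation}
Let $\mu$ be the measure on $T_a^\perp$ equal to the Dirac mass at $0$ in case (a), and to $r_+^{\alpha-1}dr$ in case (b). The tubular coordinates show that $\nu^\e$ converges vaguely to $\lambda_a\,\mathrm{Leb}_{T_a}\otimes\mu$. In case (a), an absolutely continuous part contributes only $O(\e^{d-m})$ on compact sets. Also $w_\e(t)\to G(r-t)-\partial_\kappa c\,h''$, locally uniformly in $(r,t)$. By Lemma \ref{cond}(ii), for each $u$ the integrand in \eqref{blow} converges locally uniformly to $\phi_{V_u}(G(r-t)-\partial_\kappa c\,h'')$.

We next control the tails. By \eqref{sep}, for $L$ large and $\e$ small, we have $|w_\e(t)|\ge\frac{c_1}2\min(|t|,\e^{-1})$ when $|t|>L$. By \eqref{mass}, $\nu^\e(|t|\le L)\le CL^{m+\alpha}$ for all $L$. Take $l>m+\alpha$ in Lemma \ref{cond}(i). Then the region $L<|t|\le\e^{-1}$ contributes at most $CL^{m+\alpha-l}$ to \eqref{blow}, and the region $|t|>\e^{-1}$ at most $C\e^{l-m-\alpha}\int\br z^C\,d\nu_\theta$. These bounds are uniform in $(a,r,u)$. So \eqref{blow} is uniformly bounded, and it converges to
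$$
\lambda_a\int_0^1\!\!\int_{T_a^\perp}\!\int_{T_a}\phi_{V_u}\big(G(r-G^{-1}\partial_\kappa c\,h''-r'-t)\big)\,dt\,\mu(dr')\,du=\frac{\lambda_a\,g(r-vh'')}{|\det G|}.
$$
The equality holds because $|\det G|\,\phi_{V_u}(G\,\cdot)$ is the density of the image of $\mathcal N(0,V_u)$ under $G^{-1}$, and integration over $T_a$ gives its marginal on $T_a^\perp$.

By \eqref{dk} and \eqref{kbound}, the same argument applies to $\e\nabla_\kappa f$. The function $\phi_{V_u}(G\,\cdot)$ is then replaced by $-(G^{-1}\partial_\kappa c)^*\nabla[\phi_{V_u}(G\,\cdot)]$. The tangential part of this gradient integrates to zero over $T_a$, which gives the second limit. The bound on $e_\e\,\e^2|\nabla_\kappa f|^2/f$ follows from \eqref{convex}, \eqref{kbound} and the same tail estimates.

(ii) If $\varrho>0$, apply (i) at the point $r\delta/\e$, and use $g^\varrho(r)=\varrho^{\alpha-1}g(r/\varrho)$ and bounded convergence.

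Let $\varrho=0$. By the argument of Scheff\'e's lemma, it suffices to show that $\liminf e_\delta f\ge\lambda_ag^0(r-vh'')$ almost everywhere, and that the total masses converge. We have
$$z_*:=c_\kappa^{-1}(y-x)=a+\delta(r-G^{-1}\partial_\kappa c\,h'')+o(\delta).$$
In the integral defining $f(y)$, substitute $z=z_*+\e t$. For fixed $t$, the signed distance from $z$ to $M$ is $\delta(r-vh'')+o(\delta)$. So, if $r\ne vh''$, the Lebesgue density of $\nu_\theta$ at $z$, multiplied by $\delta^{1-\alpha}$, tends to $\lambda_ag^0(r-vh'')$. Also $\e^dk_{(u,z)}(y)\to\phi_{V_u}(-Gt)$, whose integral in $t$ is $1/|\det G|$. Fatou's lemma gives the lower bound.

By \eqref{coord}, the total mass equals, up to a factor $1+o(1)$,
$$\delta^{-\alpha}\int_0^1\!\!\int\P\big(\xi_1\in A(R\delta)\big)\,\nu_\theta(dz)\,du.$$
Fix a large $L>R+\sup_a|vh''|$. If $|z|_M>L\delta$, then by \eqref{sep} the event requires $\e|F|\ge\frac{c_1}2(|z|_M\wedge1)$. By Chebyshev's inequality and \eqref{dyadic}, these marks contribute $O(\e^2/\delta^2)=o(1)$. If $z=a+\delta r'$ with $0<r'\le L$, then $|\mathbf z(\xi_1)|_M/\delta\to|r'+vh''|$ in probability. By dominated convergence, the total mass tends to
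$$
\int_M\lambda_a\int_0^\infty\one_{\{|r'+vh''|\le R\}}\,r'^{\,\alpha-1}\,dr'\,\varsigma(da)=\int_M\lambda_a\int_{-R}^Rg^0(r-vh'')\,dr\,\varsigma(da).
$$
This completes the proof. \qed

\end{document}
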